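# Online Knowledge-Based Support Vector Machines with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral advice lets an expert constrain a linear classifier before any data arrive. The loss bound of the Adviceptron, which takes such advice online, discounts the learner's losses, contains the learner's iterates on both sides, and grows quadratically with the norm of the comparator. We give a deterministic algorithm that maintains an ellipsoid of hypotheses and predicts with its center. When its scores are clipped to $[-1,1]$, which changes no predicted label, its regret on the combined data and advice loss is logarithmic in both the comparator norm and the number of rounds. The bound does not depend on the number of features or on the norms of the advice vectors. We also determine the deterministic minimax regret up to universal constants, jointly in the dimension, the comparator's norm, the comparator's loss and the level of clipping. This includes the case of no clipping.

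## 1 Introduction

We study online classification with advice in the form of rules such as

$$(\texttt{feature}_1\ge 2)\wedge(\texttt{feature}_4\le 3)\Rightarrow(\texttt{class}=+1).$$

Knowledge-based support vector machines (KBSVMs) [9] convert each rule into a convex loss. Kunapuli, Bennett, Shabbeer, Maclin and Shavlik [17] combined this loss with passive-aggressive updates [4] to obtain the Adviceptron, and gave a relative loss bound for it. Our aim is to replace that bound by an optimal one.

Suppose there are $T$ examples in $\mathbb R^n$ of norm at most $X$, the comparator has norm at most $B$, and $b=BX$. General methods for composite losses apply to this problem. Composite mirror descent [7] has regret of order $\sqrt T$, and the proximal version [24] of the online Newton step [12] has regret of order $n\ln T$. Both bounds are polynomial in $b$, which is large whenever the margin is small. Exponential weights can achieve regret logarithmic in $b$ [8, 16, 23], but they predict with a mixture. A KBSVM must name a single linear hypothesis and pay for its disagreement with the advice.

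Our algorithm, the *Ellipsoidal Adviceptron*, names such a hypothesis before each example arrives. We charge it the full advice loss and its squared hinge loss capped at a level $H$. The comparator pays both losses in full. Clipping scores to $[-1,1]$ corresponds to $H=4$. With data weight $\lambda$ and advice weight $\mu$, we prove two results.

* If some rule has rank $r$, the regret at $H=4$ is at most
$$\lambda+72\lambda\Big[r\ln\Big(1+\frac{b^2T}{r}\Big)+\frac{\lambda X^2}{\mu}(1+\ln T)\Big].$$
This holds in every dimension, whether or not the advice is correct (Theorem 1).
* Against comparators of total loss at most $\lambda L$, the deterministic minimax regret, in the worst case over advice and horizons, is
$$\Theta\Big(\lambda Hn\ln\Big(1+\frac{b^2+b\sqrt L}{Hn}\Big)\Big)$$
for $n\ge3$, $b\ge4$ and $4\le H\le(1+b)^2$ (Theorem 2).

At $H=(1+b)^2$ the cap is inactive. The second result thus gives the optimal regret for the uncapped loss of [17]. It also shows that some cap is necessary for a logarithmic dependence on $b$.

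As for notation, a prime denotes transposition, $p_+=\max(p,0)$ componentwise, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The random variable $\xi$ is always uniform on $[-1,1]$.

## 2 Knowledge-Based SVMs

There are $m$ advice sets $(D_i,d^i,z_i)$, with $0\ne D_i\in\mathbb R^{k_i\times n}$. The $i$-th asserts that points with $D_ix\le d^i$ have label $z_i\in\{\pm1\}$. A hypothesis $w$ obeys this rule with unit margin if some *advice vector* $u^i\ge0$ satisfies $D_i'u^i+z_iw=0$ and $d^{i\prime}u^i\le-1$ [9]. For $u=(u^1,\dots,u^m)\ge0$, the violations are measured by

$$\mathcal A_1(w,u)=\sum_i\|D_i'u^i+z_iw\|^2,\qquad \mathcal A_2(u)=\sum_i(1+d^{i\prime}u^i)_+^2,\qquad \mathcal A=\mu(\mathcal A_1+\mathcal A_2).$$

In round $t$ the learner announces $(w^t,u^t)$ and then receives $(x^t,y_t)$, with $\|x^t\|\le X$ and $y_t\in\{\pm1\}$. Write $\ell_t(w)=(1-y_tw'x^t)_+$. For $\lambda,\mu>0$, the total loss of a comparator $(w^*,u^*)$ is

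$$\mathcal L^*=\sum_{t=1}^T\big[\lambda\ell_t(w^*)^2+\mathcal A(w^*,u^*)\big].$$

With $\nu=1/(1+m\mu)$, $\|D_i\|\le\Delta$ and $\|d^i\|\le\delta$, Theorem 1 of [17] states that

$$\begin{aligned}
&\sum_t\Big[\frac{\lambda\ell_t(w^t)^2}{1+\nu\lambda X^2}+\mu(1-\mu\Delta^2)\mathcal A_1(w^t,u^t)+\mu(1-\mu\delta^2)\mathcal A_2(u^t)\Big]\\
&\le\sum_t\big[\lambda\ell_t(w^*)^2+\mu\mathcal A_2(u^*)+\mu\mathcal A_1(w^*,u^t)+\mu\mathcal A_1(w^{t+1},u^*)\big]+\frac{\|w^*\|^2}{\nu}+\|u^*\|^2 .
\end{aligned}\tag{1}$$

The two mixed terms on the right involve the learner's iterates, and they are not bounded in [17]. We use (1) only for comparison. The quantity we control is

$$\mathrm{Reg}_H=\sum_{t=1}^T\big[\lambda\min\{\ell_t(w^t)^2,H\}+\mathcal A(w^t,u^t)\big]-\mathcal L^*.$$

Let $g(w)=\min_{u\ge0}\mathcal A(w,u)$. The minimum is attained, since this is a feasible convex quadratic program that is bounded below. Let $P_i$ be the orthogonal projector onto $\ker D_i$, and let $S=\sum_iP_i$. We have

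$$\|D_i'u^i+z_iw\|^2=\|D_i'u^i+z_i(I-P_i)w\|^2+\|P_iw\|^2.$$

Partial minimization preserves convexity, so

$$g(w)-\mu\,w'Sw\quad\text{is convex and nonnegative.}\tag{2}$$

## 3 Ellipsoidal Algorithms with Advice

The hinge loss is flat on one side, so past examples need not supply any curvature at the current hypothesis. We therefore evaluate them over an ellipsoid $\{w+Mv:\|v\|\le1\}$, with $M$ invertible, and reward its volume. The scores that this ellipsoid gives to $x$ form the interval $w'x\pm\|M'x\|$.

For a convex function $f$, define

$$\bar f(p,s)=\mathbb E f(p+s\xi).$$

This function is jointly convex and even in $s$. Hence it is nondecreasing in $s\ge0$, and $\bar f(p,s)\ge f(p)$.

Fix $a,H>0$ and a nonempty closed convex set $W$ of permitted hypotheses, possibly $\mathbb R^n$. Put $\kappa=36\lambda H$. Potentials are minimized over $w\in W$ and invertible $M$. The initial potential is

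$$\Phi_0(w,M)=a\|w\|^2+\frac a3\|M\|_F^2-\kappa\ln|\det M|.$$

Its sublevel sets are compact. We only add continuous nonnegative terms to it, so all minima below are attained.

### 3.1 Updating the Hypothesis Using the Advice

The advice loss of round $t$ is known in advance, so we include it before predicting.

**Update Rule 1.** *Set*
$$J_t(w,M)=\Phi_{t-1}(w,M)+g(w)+\frac\mu3\operatorname{tr}(M'SM).$$
*Let $(w^t,M_t)$ minimize $J_t$, and let $u^t\ge0$ attain $g(w^t)$.*

### 3.2 Updating the Potential Using the Example

Each example is averaged over an interval whose relative width reflects the learner's loss on it. This choice will give a bound in terms of $L$ in place of $T$.

**Update Rule 2.** *With $f_t(p)=\lambda(1-y_tp)_+^2$ and $\rho_t=\min\{\ell_t(w^t)/\sqrt H,\,1\}$, set*
$$\Phi_t(w,M)=J_t(w,M)+\bar f_t\big(w'x^t,\ \rho_t\|M'x^t\|\big).$$

**Algorithm 1** (The Ellipsoidal Adviceptron). Given the advice and $\lambda,\mu,a,H,W$, repeat for $t=1,2,\dots$:

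1. Compute and announce $(w^t,u^t)$ by Update Rule 1.
2. Receive $x^t$, predict $\operatorname{sign}(w^{t\prime}x^t)$, and receive $y_t$.
3. Form $\Phi_t$ by Update Rule 2.

We also allow $H=0$, which means fixing $M=0$ and deleting the determinant term.

The potentials depend on $M$ only through $MM'$, so $M$ may be taken symmetric positive definite. Step 1 is then a convex program. It requires no sampling, because for $s>0$

$$\bar f_t(p,s)=\frac{\lambda}{6s}\big[(1-y_tp+s)_+^3-(1-y_tp-s)_+^3\big].$$

We state our results for exact minimizers.

## 4 Analysis

We show that the minimum of the potential rises in each round by at least the learner's charge. The lemmas are proved in the appendix. The first says that if widening an interval is costly, then the averaged loss is curved under translation.

**Lemma 1.** *Let $\phi:\mathbb R\to\mathbb R$ be convex with Lipschitz derivative. Then*
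$$\beta:=\mathbb E[\xi\phi'(\xi)]=\frac14\int_{-1}^1(1-k^2)\phi''(k)\,dk\ge0.$$
*For $\alpha\in\mathbb R$, $\gamma>-1$ and $0\le\eta\le\min\{|\alpha|,1\}$,*
$$\bar\phi(\alpha,1+\gamma)-\bar\phi(0,1)-\alpha\,\mathbb E\phi'(\xi)-\gamma\beta\ \ge\ \beta\,\frac{(\eta-|\gamma|)_+^2}{1+\gamma}.$$

Call a function *admissible* if it has the form

$$J(w,M)=G(w)+\sum_j\bar f_j\big(w'x_j,\rho_j\|M'x_j\|\big)-\kappa\ln|\det M|,$$

where $G:\mathbb R^n\to[0,\infty]$ is convex, the sum is finite, $x_j\ne0$, $0<\rho_j\le1$, and each $f_j$ is convex with $2\lambda_j$-Lipschitz derivative.

Every $J_t$ is admissible. Indeed, $f(p)=p^2$ gives $\bar f(p,s)=p^2+s^2/3$, so for $Q\succeq0$ the expression $w'Qw+\frac13\operatorname{tr}(M'QM)$ is a sum of terms of the required kind. The function (2), the constraint $w\in W$, and all examples with $\rho_sx^s=0$ go into $G$.

Given a minimizer $(w_0,M_0)$ of $J$, assign to each $(w,M)$ the coordinates $(v,V)$ defined by

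$$w=w_0+M_0v,\qquad MM'=M_0(I+V)^2M_0',\qquad V=V'\succ-I.\tag{3}$$

Then $\|M'x\|=\|(I+V)M_0'x\|$, and $J$ is convex in $(v,V)$.

**Lemma 2.** *Let $(w_0,M_0)$ minimize an admissible $J$, and let $\theta=\max\{\|v\|,\|V\|_F\}$. Then:*

1. $\kappa(M_0M_0')^{-1}\preceq\frac23\sum_j\lambda_j\rho_j^2x_jx_j'$;
2. $J(w,M)-J(w_0,M_0)\ge\frac\kappa4\min\{\theta,\frac13\}^2$.

The second inequality involves neither the dimension nor the scale of the data. This is what removes the polynomial dependence on $b$.

**Lemma 3.** *We have $\min\Phi_t-\min J_t\ge\lambda c_t$, where*
$$c_t=\max\Big\{\min\{\ell_t(w^t)^2,H\},\ \frac{\ell_t(w^t)^2}{1+\lambda\|x^t\|^2/a}\Big\}.$$

To account for the advice, define

$$Z_t=\lambda\sum_{s\le t}\rho_s^2x^sx^{s\prime},\qquad C_t=aI+t\mu S+Z_t,\qquad A_t=C_{t-1}+\mu S,$$

$$\Gamma_T=\sum_{t=1}^T\ln\frac{\det C_t}{\det A_t}=\sum_{t=1}^T\ln\big(1+\lambda\rho_t^2\,x^{t\prime}A_t^{-1}x^t\big).$$

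**Lemma 4.** $\displaystyle\min J_t-\min\Phi_{t-1}\ge g(w^t)+\frac\kappa2\ln\frac{\det A_t}{\det C_{t-1}}.$

**Lemma 5.** *We have $\Gamma_T\le\ln\det(I+Z_T/a)$. Moreover, if $r=\operatorname{rank}D_i$ for some $i$, then*
$$\Gamma_T\le r\ln\Big(1+\frac{\lambda X^2T}{ar}\Big)+\frac{\lambda X^2}\mu(1+\ln T).$$

These lemmas yield the main loss bound.

**Theorem 1.** *For all advice, all sequences of examples, and all $w^*\in W$ and $u^*\ge0$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\big[\lambda c_t+\mathcal A(w^t,u^t)\big]\le\mathcal L^*+a\|w^*\|^2+18\lambda H\,\Gamma_T,\tag{4}$$

*where the last term is absent if $H=0$. In particular, if $a=\lambda/B^2$, $\|w^*\|\le B$ and $r=\min_i\operatorname{rank}D_i$, then*

$$\mathrm{Reg}_H\le\lambda+18\lambda H\Big[r\ln\Big(1+\frac{B^2X^2T}r\Big)+\frac{\lambda X^2}\mu(1+\ln T)\Big].\tag{5}$$

*Proof.* Let $H>0$. For $C\succ0$, put

$$\Psi(C)=\min_M\Big[\tfrac13\operatorname{tr}(M'CM)-\kappa\ln|\det M|\Big].$$

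Substituting $C^{-1/2}M$ for $M$ gives $\Psi(C)=\Psi(I)+\frac\kappa2\ln\det C$. Since $f_t'$ is $2\lambda$-Lipschitz, $\bar f_t(p,s)\le f_t(p)+\lambda s^2/3$. Evaluating $\Phi_T$ at $w^*$ and minimizing over $M$ therefore gives

$$\min\Phi_T\le\mathcal L^*+a\|w^*\|^2+\Psi(C_T).$$

On the other hand, $\min\Phi_0\ge\Psi(C_0)$, so Lemmas 3 and 4 give

$$\min\Phi_T\ge\Psi(C_0)+\sum_t\big[\lambda c_t+g(w^t)\big]+\frac\kappa2\sum_t\ln\frac{\det A_t}{\det C_{t-1}}.$$

The determinants in these two inequalities combine to $\frac\kappa2\Gamma_T$. As $g(w^t)=\mathcal A(w^t,u^t)$, this proves (4). Lemma 5 then gives (5).

For $H=0$, telescope in the same way without determinants. Here $\min J_t\ge\min\Phi_{t-1}+g(w^t)$ is immediate, and the last paragraph of the proof of Lemma 3 applies unchanged. ∎

To compare with (1), take $W=\mathbb R^n$, $H=0$ and $a=1/\nu$. This case is an ordinary follow-the-regularized-leader bound. It keeps the data coefficient of (1), removes both advice discounts and the term $\|u^*\|^2$, and replaces the two mixed terms by the single term $\mu\mathcal A_1(w^*,u^*)$. The main gain comes from $H>0$. The capped data loss then has no discount for any $a$, so $a$ can be made very small at only logarithmic cost.

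## 5 Optimality

For $B,X,H>0$, $L\ge0$ and an integer $r\ge1$, put

$$b=BX,\qquad U=Hr\ln\Big(1+\frac{b^2+b\sqrt L}{Hr}\Big).$$

The lower bound starts from a game in which the learner may choose any score after seeing the example. Throughout, $c$ denotes a positive universal constant whose value may change.

**Lemma 6.** *Let $k\ge2$, $\omega\ge1$ and $\Lambda\ge0$. There is $T_0=T_0(k,\omega,\Lambda)$ with the following property. For every deterministic predictor that sees $x^t\in\mathbb R^k$ and outputs $p_t\in[-1,1]$, there are a sequence of at most $T_0$ examples with $\|x^t\|\le1$ and a vector $w$ with $\|w\|\le\omega$ such that $\sum_t\ell_t(w)^2\le\Lambda$ and*
$$\sum_t\big[(1-y_tp_t)^2-\ell_t(w)^2\big]\ge c\,k\ln\Big(1+\frac{\omega^2+\omega\sqrt\Lambda}k\Big).$$

**Theorem 2.**

*(a) Suppose $W$ lies in a subspace of dimension $r$. Run Algorithm 1 with $a=36\lambda U/B^2$ on the projections of the examples onto that subspace. For all advice and all $T$, and for every comparator with $w^*\in W$, $\|w^*\|\le B$ and $\mathcal L^*\le\lambda L$,*
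$$\mathrm{Reg}_H\le144\,\lambda U.$$

*(b) Let $3\le r\le n$, $b\ge4$ and $4\le H\le(1+b)^2$. There is a single nonempty advice set of rank $r$ for which every deterministic learner has*
$$\mathrm{Reg}_H\ge c\,\lambda U$$
*on some finite sequence, against a comparator with $\|w^*\|\le B$, $\mathcal A(w^*,u^*)=0$ and $\mathcal L^*\le\lambda L$.*

Part (a) always applies with $r=n$. A comparator with zero advice loss lies in the row space of each $D_i$, so for correct advice it applies with $r=\min_i\operatorname{rank}D_i$. Part (b) matches both cases.

If $W$ lies in the ball of radius $B$ and $H=(1+b)^2$, the cap never binds. The minimax regret for the uncapped loss is therefore

$$\Theta\Big(\lambda rb^2\ln\Big(1+\frac{1+\sqrt L/b}{r}\Big)\Big).$$

At $L=0$ this is $\Theta(\lambda b^2)$, whereas clipped scores have minimax regret $\Theta(\lambda r\ln(1+b^2/r))$.

*Proof of (a).* Projection changes no loss of any $w\in W$, and it makes $\operatorname{rank}Z_T\le r$. Put $R=\mathrm{Reg}_H/\lambda$ and $z=(b^2+b\sqrt L)/(Hr)$, so that $U=Hr\ln(1+z)$. The learner's capped data loss is $\lambda H\sum_t\rho_t^2$, and hence $H\sum_t\rho_t^2\le L+R$. By (4), Lemma 5 and the arithmetic-geometric mean inequality,

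$$R\le36U+18Hr\ln\Big(1+\frac{b^2(L+R)}{36\,UHr}\Big).$$

We may assume $q:=R/(36U)>1$. Since $\ln(1+z)\ge z/(1+z)$,

$$\frac{b^2L}{36\,UHr}\le\frac{z^2}{\ln(1+z)}\le z(1+z),\qquad\frac{b^2R}{36\,UHr}\le qz.$$

The logarithm is thus at most $\ln(1+z+z^2)+\ln(1+qz)\le(2+q)\ln(1+z)$. This gives $R\le72U+R/2$. ∎

*Proof of (b).* The adversary will force the first coordinate of $w^t$ to stay large, and use it to magnify the losses of Lemma 6.

We use only that the learner's advice loss is nonnegative and that the comparator's is zero. We may therefore rescale to $X=1$ and $B=b$. We may also take $n=r$, padding with zeros otherwise.

The advice says that the point $e_1$ is positive: $D=\binom{I}{-I}$, $d=\binom{e_1}{-e_1}$, with label $+1$. Every $w$ with $w_1\ge1$ has zero advice loss, with $u=((-w)_+,w_+)$. Set

$$\tau=\min\{\sqrt H/2,\ b/4\},\qquad\omega=b/(4\tau),\qquad\Lambda=L/\tau^2,\qquad k=r-1.$$

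Then $\tau,\omega\ge1$ and $H/25\le\tau^2\le H/4$. Our comparators have the form $w^*=(b/2,\,2\tau\tilde w)$ with $\|\tilde w\|\le\omega$. They have norm at most $b$ and zero advice loss.

Fix $\varepsilon\in(0,1)$ and write $w^t=(w_1^t,\tilde w^t)$. There are two kinds of rounds.

* If $w_1^t<(1-\varepsilon)b/2$, present $x=(2/b)e_1$ with label $+1$. Every comparator has zero loss, and the learner's capped squared hinge loss is at least $\varepsilon^2$.
* Otherwise, take the next example $(\tilde x,y)$ of the game in Lemma 6, and present $x=(-2y(\tau-1)/b,\ \tilde x/2)$ with label $y$. Note that $\|x\|\le1$.

In a round of the second kind, let $\hat p=\tilde w^{t\prime}\tilde x/(2\tau)$, and let $p$ be $\hat p$ clipped to $[-1,1]$. Direct substitution gives

$$\ell_t(w^*)=\tau(1-y\tilde w'\tilde x)_+,\qquad\ell_t(w^t)\ge\tau(1-\varepsilon-y\hat p)_+.$$

As $H\ge4\tau^2$, it follows that

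$$\min\{\ell_t(w^t)^2,H\}\ge\tau^2(1-yp-\varepsilon)_+^2\ge\tau^2\big[(1-yp)^2-4\varepsilon\big].$$

The learner fixes $w^t$ before seeing $x$, so $p$ depends only on $\tilde x$ and the earlier examples of the game. It thus defines a deterministic predictor. If rounds of the first kind continue forever after some history, let this predictor output $0$ from then on. Take the sequence and the vector $\tilde w$ that Lemma 6 supplies for it.

If an infinite run of the first kind occurs along this sequence, the learner's loss diverges while $\mathcal L^*\le\lambda L$, so a finite prefix suffices. Otherwise, using $\omega^2+\omega\sqrt\Lambda\ge(b^2+b\sqrt L)/(4H)$,

$$\mathrm{Reg}_H\ge\lambda\tau^2\Big[c(r-1)\ln\Big(1+\frac{b^2+b\sqrt L}{4Hr}\Big)-4\varepsilon T_0\Big].$$

For small enough $\varepsilon$, this is at least $c\lambda U$. ∎

## 6 Conclusions and Related Work

A deterministic learner that commits to one linear hypothesis per round, and pays its full advice loss, can have clipped regret logarithmic in the comparator norm. The same algorithm is minimax optimal at every level of clipping from $H=4$ up to none. The problem and its losses come from [17], and a perceptron variant appears in [18].

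For the square loss, log-determinant bounds are classical [1, 23], and Vovk [23] proves one for clipped ridge regression. Those arguments use the constant curvature of that loss, which the squared hinge lacks. Bounds logarithmic in the comparator's loss are known for smooth exp-concave functions [20], but the exp-concavity constant costs a factor of order $b^2$ here. For the logistic loss, learners that commit to a linear predictor are provably weaker than unrestricted ones [8, 13]. Among the latter, quadratic surrogates give a linear dependence on $b$ [14], and sampling gives a logarithmic one [5, 8]. Lemma 6 assembles standard bisection and random-label constructions; compare [8, 19, 23].

Our potential is a soft version of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [22], which Block and Simchowitz [2] applied to smoothed online classification. Identity (6) below is an analogue of John's optimality condition. Ellipsoids or Gaussians of hypotheses also appear in batch classification [21], confidence-weighted learning [6] and online variational inference [3]. A log-determinant regularizer replaces integration in the portfolio algorithm of [15], and our upper bound on $\min\Phi_T$ follows the comparison argument of Kakade and Ng [16]. To our knowledge, the new ingredients are the stability of interval-averaged losses (Lemmas 1–3) and the matching bounds in $H$.

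The improvement has a computational price. Unlike the Adviceptron, Algorithm 1 stores past examples and solves a convex program in each round. The tuning in Theorem 2(a) uses $B$, $X$ and $L$, although (5) needs only $B$. Our lower bound concerns the worst advice of a given rank, and we have not determined the minimax regret for each individual collection of rules.

## Appendix

### Proof of Lemma 1

The formula for $\beta$ follows by integration by parts. Put $\zeta=\alpha+(1+\gamma)\xi$. By Taylor's formula, the left side of the claimed inequality equals

$$\mathbb E\big[\phi(\zeta)-\phi(\xi)-\phi'(\xi)(\zeta-\xi)\big]=\int_{\mathbb R}\phi''(k)\,\mathbb E\big[|\zeta-k|\,\mathbf 1\{(\xi-k)(\zeta-k)<0\}\big]\,dk.$$

The integrand is nonnegative, so we keep only $k\in(-1,1)$. Let $\hat k=(k-\alpha)/(1+\gamma)$. Then $\zeta-k=(1+\gamma)(\xi-\hat k)$, and the indicator says that $\xi$ lies strictly between $k$ and $\hat k$. Also,

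$$|k-\hat k|=\frac{|\alpha+\gamma k|}{1+\gamma}\ge h:=\frac{(\eta-|\gamma|)_+}{1+\gamma},\qquad h\le1.$$

For $0<s<h(1-|k|)$, consider the point at distance $s$ from $k$ in the direction of $\hat k$. It lies in $[-1,1]$, lies between $k$ and $\hat k$, and is at distance at least $h-s$ from $\hat k$. The inner expectation is therefore at least

$$\frac{1+\gamma}2\int_0^{h(1-|k|)}(h-s)\,ds=\frac{(1+\gamma)h^2}4(1-k^2).$$

Integrating against $\phi''$ gives $(1+\gamma)h^2\beta$, as claimed. ∎

### Proof of Lemma 2

Define

$$n_j=\frac{M_0'x_j}{\|M_0'x_j\|},\qquad\phi_j(k)=f_j\big(w_0'x_j+\rho_j\|M_0'x_j\|\,k\big),\qquad\beta_j=\mathbb E[\xi\phi_j'(\xi)].$$

In the coordinates (3), the $j$-th term of $J$ is $\bar\phi_j(\alpha_j,1+\gamma_j)$, where

$$\alpha_j=n_j'v/\rho_j,\qquad\gamma_j=\|(I+V)n_j\|-1.$$

The derivative of $J$ in $V$ vanishes at $(0,0)$, which gives

$$\sum_j\beta_jn_jn_j'=\kappa I.\tag{6}$$

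Equivalently, $\kappa(M_0M_0')^{-1}=\sum_j\beta_jx_jx_j'/\|M_0'x_j\|^2$. The formula for $\beta$ in Lemma 1 gives $\beta_j\le\frac23\lambda_j\rho_j^2\|M_0'x_j\|^2$. This proves part 1.

For part 2, first suppose $\theta\le1/3$. Optimality in $v$ and convexity of $G$ give

$$G(w)-G(w_0)+\sum_j\alpha_j\,\mathbb E\phi_j'(\xi)\ge0.$$

Since $\gamma_j\ge n_j'Vn_j$, identity (6) gives $\sum_j\beta_j\gamma_j\ge\kappa\operatorname{tr}V$. Moreover, $|\gamma_j|\le\|Vn_j\|\le1/3$. Apply Lemma 1 to each term with $\eta=|n_j'v|$, which is allowed because $\rho_j\le1$. Summing, we obtain

$$J(w,M)-J(w_0,M_0)\ge\frac34\sum_j\beta_j\big(|n_j'v|-\|Vn_j\|\big)_+^2+\kappa\big[\operatorname{tr}V-\ln\det(I+V)\big].$$

By (6), $\sum_j\beta_j(n_j'v)^2=\kappa\|v\|^2$ and $\sum_j\beta_j\|Vn_j\|^2=\kappa\|V\|_F^2$. The triangle inequality in the $\beta$-weighted Euclidean norm then shows that the sum on the right is at least $\kappa(\|v\|-\|V\|_F)_+^2$. Each eigenvalue $s$ of $V$ has $|s|\le1/3$, and so $s-\ln(1+s)\ge\frac38s^2$. Hence

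$$J(w,M)-J(w_0,M_0)\ge\frac{3\kappa}4\Big[(\|v\|-\|V\|_F)_+^2+\tfrac12\|V\|_F^2\Big]\ge\frac\kappa4\theta^2.$$

The last step uses $(p-s)_+^2+s^2/2\ge\max\{p,s\}^2/3$ for $p,s\ge0$.

If $\theta>1/3$, apply this bound at $(v,V)/(3\theta)$. By convexity, $J$ is nondecreasing along rays from its minimizer, which finishes the proof. ∎

### Proof of Lemma 3

Replacing $x^t$ by $x=y_tx^t$, we may assume $y_t=1$. Write $f=f_t$, $\rho=\rho_t$, $p=w^{t\prime}x$ and $\ell=(1-p)_+$. Fix $(w,M)$, with coordinates (3) taken about $(w^t,M_t)$. We must bound from below

$$E=J_t(w,M)-\min J_t+\bar f(w'x,\rho\|M'x\|).$$

The claim is immediate if $\ell=0$ or $x=0$, so assume neither holds. Put $h=\min\{\ell,\sqrt H\}$, and note that $\kappa\rho^2/36=\lambda h^2$. If $\theta\ge\rho/3$, Lemma 2 already gives $E\ge\lambda h^2$.

Suppose $\theta<\rho/3$. Put $s=\rho\|M_t'x\|/3$ and write $w'x=p+qs$. Then $|q|\le3\theta/\rho<1$, so Lemma 2 gives

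$$J_t(w,M)-\min J_t\ge\kappa\theta^2/4\ge\lambda h^2q^2.$$

Also $\rho\|M'x\|\ge\rho(1-\theta)\|M_t'x\|\ge2s$. Split the interval $[p+qs-2s,\ p+qs+2s]$ at the point $p-qs$. The two pieces have midpoints $p-s$ and $p+s$, and relative lengths $(1-q)/2$ and $(1+q)/2$. By monotonicity of $\bar f$ and Jensen's inequality on each piece,

$$\bar f(w'x,\rho\|M'x\|)\ge\frac{1-q}2f(p-s)+\frac{1+q}2f(p+s).$$

Let $s_0=\min\{s,h\}$. Since $1-p\ge h$, we have $f(p-s)\ge\lambda(h+s_0)^2$ and $f(p+s)\ge\lambda(h-s_0)^2$. Therefore

$$E\ge\lambda\big[h^2q^2+h^2+s_0^2-2qhs_0\big]=\lambda\big[h^2+(s_0-qh)^2\big]\ge\lambda h^2.$$

This gives the first term in $c_t$.

For the second term, $J_t-a\|w\|^2$ is convex, so $J_t(w,M)-\min J_t\ge a\|w-w^t\|^2$. Together with $\bar f\ge f$, this gives

$$E\ge\min_{\sigma\ge0}\big[a\sigma^2+\lambda(\ell-\sigma\|x\|)_+^2\big]=\frac{\lambda\ell^2}{1+\lambda\|x\|^2/a}.\qquad∎$$

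### Proof of Lemma 4

For $s\in[0,1]$, let $N_s$ attain

$$\psi(s)=\min_M\Big[\Phi_{t-1}(w^t,M)+\frac{s\mu}3\operatorname{tr}(M'SM)\Big].$$

Then $\min J_t=g(w^t)+\psi(1)$ and $\psi(0)\ge\min\Phi_{t-1}$. Up to an additive constant, the function being minimized is admissible, with $G$ finite only at $w^t$. Part 1 of Lemma 2 therefore gives

$$N_sN_s'\succeq\frac{3\kappa}2(C_{t-1}+s\mu S)^{-1}.$$

For $s_1<s$, use $N_s$ as a candidate in $\psi(s_1)$. This yields

$$\psi(s)-\psi(s_1)\ge(s-s_1)\frac\mu3\operatorname{tr}(SN_sN_s')\ge(s-s_1)\frac\kappa2\operatorname{tr}\big[\mu S(C_{t-1}+s\mu S)^{-1}\big].$$

The last trace is the derivative of $\ln\det(C_{t-1}+s\mu S)$ in $s$. Summing over a partition of $[0,1]$ and letting its mesh tend to zero proves the lemma. ∎

### Proof of Lemma 5

The first bound follows from $A_t\succeq aI+Z_{t-1}$ by telescoping determinants.

For the second, let $P=P_i$ and $E_\tau=aI+\tau P$. For $Z\succeq0$, put

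$$F(\tau,Z)=\ln\det(E_\tau+Z)-\ln\det E_\tau.$$

Since $A_t\succeq E_{t\mu}+Z_{t-1}$,

$$\Gamma_T\le\sum_t\big[F(t\mu,Z_t)-F(t\mu,Z_{t-1})\big]=F(T\mu,Z_T)+\sum_{t<T}\big[F(t\mu,Z_t)-F((t+1)\mu,Z_t)\big].$$

The inequality $E^{-1}-(E+Z)^{-1}\preceq E^{-1}ZE^{-1}$, valid for $E\succ0$, gives

$$-\partial_\tau F(\tau,Z_t)=\operatorname{tr}P\big[E_\tau^{-1}-(E_\tau+Z_t)^{-1}\big]\le\frac{\operatorname{tr}(PZ_t)}{(a+\tau)^2}\le\frac{\lambda X^2t}{\tau^2}.$$

Integrating, the $t$-th term of the last sum is at most $\lambda X^2/(\mu(t+1))$, and

$$F(T\mu,Z_T)\le\frac{\lambda X^2}\mu+\lim_{\tau\to\infty}F(\tau,Z_T).$$

The limit equals $\ln\det\big(I+(I-P)Z_T(I-P)/a\big)$. As $I-P$ has rank $r$ and $\operatorname{tr}Z_T\le\lambda X^2T$, it is at most $r\ln(1+\lambda X^2T/(ar))$. Finally, $\sum_{t\le T}1/t\le1+\ln T$. ∎

### Proof of Lemma 6

**Case $\Lambda\le\omega^2$.** It suffices to force $ck\ln(1+\omega^2/k)$ rounds with $y_tp_t\le0$ on a sequence for which some $w$ with $\|w\|\le\omega$ has zero loss. We always choose the label so that $y_tp_t\le0$.

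If $\omega^2\le300k$, present $\min\{k,\lfloor\omega^2\rfloor\}$ distinct coordinate vectors. Let $w$ have their labels as its corresponding coordinates and zeros elsewhere. This suffices because $k\ln(1+\omega^2/k)\le\min\{\omega^2,6k\}$.

Otherwise, put $w_k=\omega/\sqrt2$, $h=\omega/\sqrt{2k}>12$ and $N=\lfloor\log_2(h/3)\rfloor$. For each $i<k$, take $2^N$ candidate values of $w_i$ in $[0,h]$, spaced $3$ apart. Repeatedly present

$$x=\big(e_i-(\sigma/w_k)e_k\big)/\sqrt2,$$

where $\sigma$ is midway between the two middle surviving candidates. Then $\|x\|\le1$ and $w'x=(w_i-\sigma)/\sqrt2$. Either label leaves half of the candidates with margin greater than $1$. This forces $(k-1)N\ge ck\ln(1+\omega^2/k)$ rounds, and the surviving $w$ has norm at most $\omega$.

**Case $\Lambda>\omega^2$.** It suffices to force regret $ck\ln(1+\omega\sqrt\Lambda/k)$. Put

$$j=\min\{k,\lfloor\Lambda\rfloor\},\qquad N=\lfloor\Lambda/j\rfloor,\qquad h=\tfrac12\min\{1,\omega/\sqrt j\}.$$

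Present each of $e_1,\dots,e_j$ exactly $N$ times, and let $w$ be the best vector in hindsight in $[-h,h]^j\times\{0\}$. Its norm is at most $\omega$. Its loss is at most that of the zero vector, which is $jN\le\Lambda$. On this box, the loss on $(e_i,y)$ is $(y-w_i)^2$. We consider two distributions of labels.

First, let the labels be independent and fair, and let $Y$ be their sum on one coordinate. The predictor's expected loss on that coordinate is at least $N$. Khintchine's inequality gives $\mathbb E|Y|\ge\sqrt{N/2}$ [11]. Comparing with $\epsilon\operatorname{sign}Y$, where $\epsilon=\min\{h,1/(2\sqrt N)\}$, the expected regret per coordinate is at least

$$2\epsilon\,\mathbb E|Y|-N\epsilon^2\ge c\min\{h\sqrt N,1\}.$$

Second, independently for each coordinate, draw $\vartheta\in[-h,h]$ with density $h^{-1}\cos^2(\pi\vartheta/(2h))$, and then draw independent labels of mean $\vartheta$. The expected excess loss of a prediction $p$ over $\vartheta$ is $\mathbb E(p-\vartheta)^2$. For a smooth prior density vanishing at its endpoints, the van Trees inequality [10] bounds this below by $1/(I_0+I_1)$. Here $I_0$ is the Fisher information of the prior, and $I_1$ is the expected Fisher information of the observations. We have $I_0=\pi^2/h^2$, and each label contributes $1/(1-\vartheta^2)\le4/3$. The expected regret per coordinate is therefore at least

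$$\sum_{i=0}^{N-1}\frac1{4i/3+\pi^2/h^2}\ge\frac34\ln\Big(1+\frac{4Nh^2}{3\pi^2}\Big).$$

Using the better of the two distributions, some sequence has regret at least $cj\ln(1+h\sqrt N)$. Three ranges remain to be checked.

* If $\Lambda<k$, then $j\ge\Lambda/2$ and $h\ge\omega/(2\sqrt\Lambda)$, so the regret is at least $c\,\omega\sqrt\Lambda$.
* If $\omega^2\le k\le\Lambda$, then $j=k$ and $h\sqrt N\ge\omega\sqrt\Lambda/(3k)$.
* If $k<\omega^2$, then $j=k$ and $h\sqrt N\ge\frac13\sqrt{\Lambda/k}$, while $\ln(1+\omega\sqrt\Lambda/k)\le2\ln(1+\sqrt{\Lambda/k})$.

In each range the regret is at least $ck\ln(1+\omega\sqrt\Lambda/k)$. ∎
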